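\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=black,citecolor=black]{hyperref}

\newcommand{\ph}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\EE}{\mathbb{E}}
\DeclareMathOperator{\OR}{OR}
\DeclareMathOperator{\AND}{AND}
\newcommand{\const}{\mathrm{const}}
\newcommand{\poly}{\mathrm{poly}}

\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}

\title{Incalculable Boldness\\
\large Optimal Betting with Illiquid Capital Is PSPACE-Hard\\
Even When All Rounds Are Identical}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A player is offered the same gamble $n$ times and maximizes the expected logarithm of total wealth, part of which cannot be staked. Shalunov, Kitaev, Shalunov, and Akopyan solved this problem numerically and described the solution asymptotically. We show that no efficiently computable rule comes close to the optimal bet for all gambles, unless $\mathrm{P}=\mathrm{PSPACE}$. If the gamble and the capital are given in binary and $n$ in unary, it is PSPACE-complete to tell whether the first bet should be about half of the money in play or almost all of it. Since the utility is fixed and the rounds are identical, the whole computation must be stored in one table of odds. We achieve this by using the order of magnitude of the capital as a clock and rare prizes as instructions. The construction also shows, unconditionally, that in a five-round game the optimal fraction can approximately follow any finite sequence of values between $1/2$ and $1$ as the capital grows. Both results use gambles with many outcomes and extreme odds, and a very small amount in play.
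\end{abstract}

\section{Introduction}

Imagine that you are worth $\$2{,}000{,}000$, none of which you can touch today, and that a street vendor lets you play his lottery three times with the coins in your pocket. One time in $5{,}000$, the lottery multiplies your stake by $10{,}000$. Otherwise, you get a tenth of the stake back. You want to maximize the expected logarithm of everything you own. If you find $40$ cents in your pocket, you should stake them all. If you find only $6$ cents, you have even less to lose, and yet you should hold some of it back. (We check this in section~\ref{sec:model}.) How irregular can the right bet be, and how hard is it to find?

Without the untouchable money, there would be little to discuss. The answer would be Kelly's~\cite{Kelly}: always stake the same fraction, found by maximizing a concave function of one variable. Shalunov, Kitaev, Shalunov, and Akopyan~\cite{SKSA} studied what changes when the external capital is counted, so that the utility is $\ln(1+x)$. For their coin, dynamic programming gives a fraction that descends from $1$ to the Kelly value as $x$ grows. They explain this by a WKB approximation, in which each bet again comes from a one-round problem. One might hope to refine that picture into a monotonicity theorem, or into an efficient rule with a small error for every gamble.

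We show that the first hope is false, and so is the second unless $\mathrm{P}=\mathrm{PSPACE}$. With five rounds of a suitable gamble, the optimal stake can approximate, after rescaling, any function of the capital that starts at zero and has slopes between $1/2$ and $1$ (Theorem~\ref{thm:shape}). When the gamble and the number of rounds are part of the input, finding the optimal fraction within any fixed error smaller than $1/4$ is PSPACE-hard (Theorem~\ref{thm:hard}). Polynomial space suffices if the number of rounds is written in unary. These statements concern exactly the model of~\cite{SKSA}, though our gambles are far more extreme than a coin flip.

It is known that the value function of an investment problem need not inherit the risk attitudes of the utility~\cite{RW}, and that future liquidity constraints leave kinks in present decisions~\cite{CHK}. The closest published lower bound we know is due to Halman, Klabjan, Mostagir, Orlin, and Simchi-Levi~\cite{HKMOS}. They proved \#P-hardness of a convex inventory problem with one state variable, using a different demand distribution in each period. PSPACE-hardness of decision making under uncertainty goes back to Papadimitriou~\cite{Pap}, and Dyer and Stougie~\cite{DS} proved it for stochastic programs in which decisions affect later distributions.

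Our problem offers none of this freedom. The utility is fixed, the rounds are identical, and the player cannot influence the odds. The main task is therefore to make one gamble act differently in different rounds. We use a lottery that almost always returns a tiny part of the stake. The capital of an optimal player then drops through widely separated scales, one per round, so that its size tells the time. To this lottery we add rare prizes, each of which affects the player's decisions at only one scale. The list of prizes is thus a program, executed one instruction per round.

\section{Repeated gambling and its numerical solution}\label{sec:model}

A \emph{gamble} is a finite list of positive rational gain factors $a_j$ and their positive rational probabilities $p_j$. We assume that it is favorable, $\sum_jp_ja_j>1$, and that some $a_j$ is less than $1$. The external capital is $1$. With $k$ rounds to go and an amount $x$ in play, the optimal expected utility is given by the recurrence of~\cite{SKSA}:
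\begin{equation}\label{bellman}
f_0(x)=\ln(1+x),\qquad
f_k(x)=\max_{\lambda\in[0,1]}\sum_jp_j\,f_{k-1}\bigl((1+\lambda(a_j-1))x\bigr).
\end{equation}
The functions $f_k$ are increasing and concave, and $f_k(0)=0$. For $x>0$, we denote the maximizing fraction by $\Lambda_k(x)$.

Let us verify the opening example, where $a_1=10^4$, $a_2=0.1$, and $p_1=2\cdot10^{-4}$. The Kelly fraction is about $1.222\cdot10^{-4}$. If the player can afford to stake this fraction of \emph{total} wealth in every remaining round, doing so is optimal, and $f_k(x)=\ln(1+x)+\const$. This is the case for $k=1,2$ and $x\ge1.25k\cdot10^{-4}$. At the other points we need, the derivative of the objective in~\eqref{bellman} at $\lambda=1$ has the sign of
\[
e_k(x)=1.9998\,f_{k-1}'(a_1x)-0.89982\,f_{k-1}'(a_2x).
\]
Where $e_k>0$, everything is staked, and $f_k'(x)=2f_{k-1}'(a_1x)+0.09998f_{k-1}'(a_2x)$. These two rules give all the derivatives in the following table:
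\[
\begin{array}{c|cccc|c}
x&f_1'(a_1a_2x)&f_1'(a_2^2x)&f_2'(a_1x)&f_2'(a_2x)&e_3(x)\\ \hline
3\cdot10^{-8}&1.63844&2.09997&0.99970&3.48684&-1.138\\
2\cdot10^{-7}&0.99980&2.09994&0.99800&2.20955&+0.008
\end{array}
\]
Thus, $\Lambda_3<1$ at $6$ cents and $\Lambda_3=1$ at $40$ cents.

We now turn to the general case. \emph{Throughout the paper, numbers of rounds are written in unary and all other input numbers are rationals written in binary.} The following upper bounds are routine. Approximation schemes like the first one are known for broad classes of problems with one state variable~\cite{HKLOS,HN}.

\begin{Proposition}\label{prop:upper}
The value $f_n(x)$ can be computed with relative error $\eps$ in time polynomial in the input size and $1/\eps$. The fraction $\Lambda_n(x)$ is unique and can be computed with error $\eps$ in space polynomial in the input size and $\log(1/\eps)$.
\end{Proposition}

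\begin{proof}
Let $1/\delta$ be an integer. Replacing $\lambda$ with a multiple of $\delta$ in the interval $[(1-\delta)\lambda,\,(1-\delta)\lambda+\delta]$ preserves at least a fraction $1-\delta$ of the capital, whatever the outcome. So does rounding the capital down to a power of $1-\delta$. Since $f_k(cx)\ge cf_k(x)$ for $0\le c\le1$, doing both in every round preserves a fraction $(1-\delta)^{2n}$ of the value. For $\delta$ of order $\eps/n$, only polynomially many capitals are reachable, and dynamic programming proves the first claim.

Let $U(\lambda)$ be the objective in~\eqref{bellman} for $k=n$. With an exponentially small $\delta$ and no rounding of the capital, depth-first search evaluates $U$ to exponential accuracy in polynomial space. It remains to show that
\begin{equation}\label{strong}
U\Bigl(\frac{\lambda+\lambda'}2\Bigr)\ge\frac{U(\lambda)+U(\lambda')}2+2^{-\poly}(\lambda-\lambda')^2,
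\end{equation}
where $\poly$ is a polynomial in the input size. Consider two players who start with $\lambda$ and $\lambda'$ and continue optimally. A third player can stake the average of their stakes and always own the average of their capitals. After a first outcome with $a_j\ne1$, the two capitals differ by $|(\lambda-\lambda')(a_j-1)|x$. In each later round, either a win or a loss keeps the difference from shrinking. This gives a history of probability at least $(\min_jp_j)^n$. Now~\eqref{strong} follows, because $f_0''\le-(1+x\max_ja_j^n)^{-2}$ on all reachable capitals.
\end{proof}

\section{The lottery limit}

Suppose that an unfavorable gamble is made slightly favorable by adding a huge jackpot. The player would like to buy a certain small quantity of this lottery, say one ticket, in every round. The only concern is that the money may run out.

This leads to a simpler problem, which we call the \emph{ticket game}. Let $\xi>-1$ be a random net return with finitely many rational values, rational probabilities, and $\EE\xi<0$. The player's minimum regret is defined by
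\begin{equation}\label{ticket}
\boxed{\;D_0(x)=0,\qquad
D_k(x)=\min_{0\le b\le x}\Bigl(\tfrac12(1-b)^2+\EE D_{k-1}(x+\xi b)\Bigr).\;}
\end{equation}
The functions $D_k$ are convex, so the objective is strongly convex in the stake $b$.

Each of the next two propositions has some given data, and its proof has one auxiliary parameter ($\eta$ or $H$). \emph{Constants in $O(\cdot)$ do not depend on that parameter and are at most $2^{\poly}$ in the size of the data.} For example, a positive rational of polynomial length and its reciprocal are both $O(1)$. Hence, a sufficiently small $\eta$ or a sufficiently large $H$ can be written with polynomially many bits.

\begin{Proposition}\label{prop:ticket}
Given $\xi$, $n$, $Z\ge1$, and $\eps>0$, one can construct in polynomial time a gamble and a number $L>0$ such that, for $1/Z\le x\le Z$, the fraction $\Lambda_n(Lx)$ is within $\eps$ of the optimal fraction $b/x$ in~\eqref{ticket} with $k=n$.
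\end{Proposition}

\begin{proof}
Let $\mu=-\EE\xi$, let $\eta$ be small, and put $L=\eta^4$. The gain factor is $1+\eta^{-3}$ with probability $p_*=\mu(1+\eta)\eta^3$ and is distributed as $1+\xi$ otherwise. The expected net return is $\mu(\eta+p_*)>0$. Staking a fraction $t\eta^3$ of total wealth raises its expected logarithm by at most
\[
p_*\ln(1+t)-(1-p_*)\mu t\eta^3\le p_*\bigl(\ln(1+t)-t/2\bigr)\le p_*.
\]
Therefore, $0\le f_k(y)-\ln(1+y)\le kp_*$ for all $y\ge0$.

Let $K$ be the maximum of $1$ and the values of $1+\xi$. We claim that
\[
f_k(\eta^4x)=\eta^4x+\mu\eta^5\bigl(k/2-D_k(x)+O(\eta)\bigr)\qquad\text{for }0\le x\le ZK^{n-k}.
\]
This is clear for $k=0$. For the induction step, let the stake be $\eta^4b$. The jackpot contributes
\[
p_*f_{k-1}(\eta^4x+\eta b)=\mu\eta^4b+\mu\eta^5\bigl(\tfrac12-\tfrac12(1-b)^2+O(\eta)\bigr)
\]
to the expected utility, and the other outcomes contribute
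\[
\eta^4(x-\mu b)+\mu\eta^5\bigl((k-1)/2-\EE D_{k-1}(x+\xi b)+O(\eta)\bigr).
\]
Adding the two and maximizing over $b$ proves the claim. We also see that, after rescaling, the objectives of the two games agree within $O(\eta)$. By strong convexity, the optimal values of $b$ differ by $O(\sqrt\eta)$.
\end{proof}

Let us record some properties of $D_k$. It is nonnegative, $D_k(0)=k/2$, and $D_k(x)=0$ for $x\ge k$ because the player can then always stake $1$. Induction using $\frac12(1-b)^2\ge\frac12-x$ and $\EE\xi<0$ gives $D_k(x)\ge k/2-kx$. By convexity, all slopes of $D_k$ lie in $[-k,0]$. Finally, writing $t_+=\max(t,0)$, we have
\begin{equation}\label{parabola}
\Bigl|D_k(x)-\frac{(k-x)_+^2}{2k}\Bigr|\le k^3\,\EE(1+\xi)\qquad\text{for } k\ge1,\ x\ge0.
\end{equation}
Indeed, $(k-x)_+^2/(2k)$ solves~\eqref{ticket} with $\xi$ replaced by $-1$, the optimal stake being $\min(1,x/k)$. For $b\le x\le k$, this replacement changes $\EE D_{k-1}(x+\xi b)$ by at most $k^2\EE(1+\xi)$, and these errors add up over the rounds.

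The important feature of~\eqref{parabola} is that the regret is curved up to a definite point and vanishes beyond it. A rare prize lets the player feel this shape from a much smaller scale.

\section{Separation of scales and programmable gambles}

We first describe the machine to be simulated. A \emph{die} is a finite list of rationals $\beta_j\ge0$ with positive rational probabilities $q_j$, where $\beta_0=0$. Let $\bar\beta=\sum_jq_j\beta_j$ and $\nu=1+\bar\beta$. A \emph{program} is a sequence of instructions $(w_i,g_i)$, $i=1,\dots,N$, each consisting of a rational \emph{wall} $w_i>0$ and a rational \emph{tilt} $g_i\ge0$. Starting from $\ph_0(z)=z$, it produces functions on $[0,\infty)$ by the rule
\begin{equation}\label{program}
\boxed{\;\ph_i(z)=\min_{\rho\ge\max(z,w_i)}\sum_jq_j\,\tilde\ph_{i-1}(\rho+\beta_jz),
\qquad \tilde\ph_{i-1}(y)=\ph_{i-1}(y)-g_iy.\;}
\end{equation}
Put $\sigma_0=1$ and $\sigma_i=\nu(\sigma_{i-1}-g_i)$. We call the program \emph{valid} if all $\sigma_i$ are positive. In this case,
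\begin{equation}\label{growth}
\sigma_iz\le\ph_i(z)\le\sigma_iz+K_i,\qquad\text{where}\quad K_i=\sum_{l=1}^{i}\sigma_{l-1}w_l.
\end{equation}
This follows by induction, using $\rho\ge z$ for the lower bound and $\rho=z+w_i$ for the upper one. Furthermore, $\ph_i$ is convex and $\ph_i(z)\ge\min_{y\ge w_i}\tilde\ph_{i-1}(y)=\ph_i(0)$. Thus, \emph{all slopes of $\ph_i$ lie in $[0,\sigma_i]$}.

The \emph{output} of a valid program depends on a parameter $\gamma>0$ and is defined for $z>0$ as
\begin{equation}\label{output}
\lambda^\circ(z)=\operatorname*{arg\,min}_{\lambda\in[0,1]}
\Bigl(\gamma z^2\bigl(\lambda-\tfrac12\bigr)^2+\ph_N\bigl((1-\lambda)z\bigr)\Bigr).
\end{equation}

\begin{Proposition}\label{prop:simulate}
Given a die, a valid program of length $N$, and numbers $\gamma>0$, $Z\ge1$, $0<\eps<1$, one can construct in polynomial time a gamble and a number $L>0$ such that
\[
\bigl|\Lambda_{N+3}(Lz)-\lambda^\circ(z)\bigr|\le\eps\qquad\text{for }1/Z\le z\le Z.
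\]
\end{Proposition}

\begin{proof}
We construct a ticket game and apply Proposition~\ref{prop:ticket} at the end.

\smallskip\noindent\emph{The outcomes.}
Let $H$ be a large integer. We define a shrinking factor, a unit of regret, and a sequence of scales:
\[
\theta=H^{-2},\qquad S=\gamma\nu^4\theta^{2N+4},\qquad
L_i=\frac{S}{\nu^2\theta^{i+2}}\quad(-1\le i\le N).
\]
Note that $L_{i-1}=\theta L_i$,\, $L_N^2=\gamma S$, and $L_i=O(\theta)$. The instructions will be implemented by the penalties
\[
W_i(y)=H(w_{i+1}-y)_+^2+\frac{g_{i+1}}{2H}(H-y)_+^2\qquad(0\le i<N).
\]
We also put $W_{-1}=0$ and $W_N(y)=\gamma y^2/2$. For every nonzero term $h(w-y)_+^2$ of $W_i$ with $0\le i<N$, the game has a \emph{prize of level $i$}:
\[
\xi=\frac{i+1}{wL_i}\qquad\text{with probability}\quad p=\frac{2hw^2S}{i+1}.
\]
Here $p=O(HS)$ and $p\xi=O(H\theta^2)$. Let $\pi=O(HS)$ be the total probability of the prizes. The remaining outcomes are \emph{losses}, $\xi=\theta(1+\beta_j)-1$ with probability $(1-\pi)q_j$. Then $\EE(1+\xi)=O(\theta)$, so $\EE\xi<0$, and the error in~\eqref{parabola} is $O(\theta)$ for $k\le N+3$.

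\smallskip\noindent\emph{One round.}
Let $u=1/(1-\theta\nu)$ and $G_k(x)=D_k(x)+ux$. Denote by $x_j=x-b+\theta(1+\beta_j)b$ the capital after the $j$-th loss. Since $ux-u\sum_jq_jx_j=b$, equation~\eqref{ticket} becomes $G_k(x)=\min_bC_k(x,b)$, where
\[
C_k(x,b)=\frac{1+b^2}2+\sum_jq_jG_{k-1}(x_j)
+\sum_{\text{prizes}}p\,D_{k-1}(x+\xi b)-\pi\sum_jq_jD_{k-1}(x_j).
\]
This is the objective of~\eqref{ticket} plus $ux$, so it is convex in $b$. Below, ``$\const$'' may depend on $H$, the round, and the level, but not on $x$ or $b$.

Take $0\le i\le N$ and $k=i+2$. Let $x=L_iz$ and $b=L_iy$, where $z$ and $1/y$ are $O(1)$. Since $D_{k-1}$ is Lipschitz and $x_j=O(\theta)$, the last term of $C_k$ is $\const+O(HS\theta)$. A prize of level $l$ leads to the capital $x+(l+1)\theta^{l-i}y/w$, and there are three cases.
\begin{itemize}
\item If $l<i$, this capital is at least $Hy$ because $w\le H$. The prize contributes exactly zero.
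\item If $l>i$, the capital is $O(\theta)$, and the contribution is $\const+O(HS\theta)$.
\item If $l=i$, the contribution is $Sh(w-y)_+^2+O(HS\theta)$, by~\eqref{parabola} applied to $D_{i+1}$.
\end{itemize}
The term $b^2/2$ is $O(S\theta^2)$ for $i<N$ and equals $SW_N(y)$ for $i=N$. As $H\theta=1/H$, we obtain
\begin{equation}\label{round}
C_k(L_iz,L_iy)=\const+\sum_jq_jG_{k-1}(x_j)+S\bigl(W_i(y)+O(1/H)\bigr).
\end{equation}
For $i=N$, only the first case occurs, so~\eqref{round} also holds with $k=N+3$.

\smallskip\noindent\emph{Induction over the levels.}
Put $\ph_{-1}(z)=z/\nu$,\, $\sigma_{-1}=1/\nu$, and $w_0=g_0=0$, so that~\eqref{program} also holds for $i=0$. Define, going down from $Z_N=8Z/\eps$,
\[
R_i=\nu Z_i+\nu(K_i+1)/\sigma_i,\qquad Z_{i-1}=2\bigl(R_i+Z_i\max\nolimits_j\beta_j\bigr).
\]
All these numbers are $O(1)$. We claim that for $-1\le i\le N$,
\begin{equation}\label{claim}
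G_{i+2}(L_iz)=\const+S\bigl(\ph_i(z)+W_i(z)+O(1/H)\bigr)\qquad\text{if }1/Z_i\le z\le Z_i.
\end{equation}
The case $i=-1$ follows from the formula $G_1(x)=\frac12+\theta\nu ux+\frac12x^2$, which holds for $x\le1$.

For $i\ge0$, parametrize the stake $L_iy$ by $y=z-\theta(\rho-z)$. Staking everything corresponds to $\rho=z$, and smaller stakes to larger $\rho$. For $z\le\rho\le R_i$, we have $y=z+O(\theta)$ and
\[
x_j=L_{i-1}\bigl(\rho+\beta_jz+O(\theta)\bigr),
\]
which is in the range of the induction hypothesis. On arguments $t=O(1)$, the penalties have slopes $O(H)$, and $\frac{g}{2H}(H-t)_+^2=\const-gt+O(1/H)$. Hence,~\eqref{round} gives
\begin{gather*}
C_{i+2}=\const+S\bigl(W_i(z)+J(\rho)+O(1/H)\bigr),\\
J(\rho)=\sum_jq_j\Bigl(\tilde\ph_{i-1}(\rho+\beta_jz)+H(w_i-\rho-\beta_jz)_+^2\Bigr).
\end{gather*}
As in~\eqref{growth}, $J(\rho)\ge\sigma_i\rho/\nu$ and $J(z+w_i)\le\sigma_iz+K_i$. Thus, $J(\rho)\ge J(z+w_i)+1$ for all $\rho\ge R_i$. In particular, $z+w_i<R_i$, and $C_{i+2}$ is larger at $\rho=R_i$ than at $\rho=z+w_i$. By convexity, its minimum over all stakes is attained with $\rho\le R_i$, where our approximation applies.

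For $\rho\ge w_i$, the function $J$ is the objective of~\eqref{program}, whose minimum is also attained below $R_i$. For $\rho=w_i-t\ge z$ with $t>0$, comparison with $\rho=w_i$ gives
\[
J(\rho)\ge\ph_i(z)-\sigma_{i-1}t+q_0Ht^2\ge\ph_i(z)-O(1/H).
\]
So the minimum of $J$ on $[z,R_i]$ is $\ph_i(z)+O(1/H)$. This proves~\eqref{claim}; the errors from different levels simply add up.

\smallskip\noindent\emph{The first bet.}
Let $k=N+3$,\, $x=L_Nz$, and $b=\lambda x$, where $1/Z\le z\le Z$ and $\eps/4\le\lambda\le1-\eps/4$. Now $x_j=L_N((1-\lambda)z+O(\theta))$, so~\eqref{round} and~\eqref{claim} yield
\[
C_{N+3}=\const+S\Bigl(\tfrac12\gamma z^2\bigl(\lambda^2+(1-\lambda)^2\bigr)+\ph_N\bigl((1-\lambda)z\bigr)+O(1/H)\Bigr).
\]
Up to a term independent of $\lambda$, the main expression is the strongly convex objective of~\eqref{output}. Its minimizer on $[\eps/4,1-\eps/4]$ is therefore within $O(H^{-1/2})$ of that of $C_{N+3}$. Both functions are convex, so extending the interval to $[0,1]$ moves each minimizer by at most $\eps/4$. For large $H$, the optimal fraction in the ticket game is thus within $3\eps/4$ of $\lambda^\circ(z)$. We fix such an $H$ and apply Proposition~\ref{prop:ticket} with accuracy $\eps/4$ on a range containing $[L_N/Z,L_NZ]$.
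\end{proof}

Even very short programs have interesting outputs. If $\tilde\ph_{i-1}$ is nondecreasing, for example, if $g_i=0$, then the minimum in~\eqref{program} is attained at $\rho=\max(z,w_i)$. In particular, a first instruction $(w,0)$ creates a kink:
\begin{equation}\label{kink}
\ph_1(z)=\max(z,w)+\bar\beta z.
\end{equation}
A second instruction can copy this kink to as many places as we like.

\begin{Theorem}\label{thm:shape}
Let $b_*$ be a function on $[0,1]$ such that $b_*(0)=0$ and all its difference quotients lie in $[\frac12,1]$. For every $0<\eps<1$, there are a gamble and a number $L>0$ such that
\[
\bigl|\Lambda_5(Lz)-b_*(z)/z\bigr|\le\eps\qquad\text{for }\eps\le z\le1.
\]
\end{Theorem}

\begin{proof}
After an arbitrarily small mixing of $b_*$ with the function $z/2$, we may assume that $z-b_*(z)$ is strictly increasing. Since $2b_*(z)-z$ is nonnegative and nondecreasing, there is a convex nondecreasing function $F$ on $[0,1]$ with $F(0)=0$ and $F'(z-b_*(z))=2b_*(z)-z$. This equation says that $b_*(z)/z$ minimizes $z^2(\lambda-\frac12)^2+F((1-\lambda)z)$.

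Approximate $F$ uniformly by a finite sum $\sum_{j\ge1}c_j(y-y_j)_+$ with positive rational $c_j$ and $y_j$. Take the die with $\beta_j=1/y_j$ and $q_j=\gamma c_jy_j$ for $j\ge1$, where $\gamma$ is small enough to leave a positive probability for $\beta_0=0$. The program $(3,0),\,(2,\bar\beta)$ is valid, and $\tilde\ph_1(y)=\max(y,3)$ by~\eqref{kink}. Hence, for $y\le1$,
\[
\ph_2(y)=\sum_jq_j\max(2+\beta_jy,\,3)=3+\gamma\sum_{j\ge1}c_j(y-y_j)_+.
\]
By strong convexity, $\lambda^\circ(z)$ tends to $b_*(z)/z$ uniformly on $[\eps,1]$ as the approximation of $F$ improves. It remains to apply Proposition~\ref{prop:simulate} with $N=2$.
\end{proof}

For example, take any numbers $\lambda_1,\dots,\lambda_m\in(\frac12,1)$ and points $0<z_1<\dots<z_m=1$ with large ratios $z_{i+1}/z_i$. The piecewise linear function through the origin and the points $(z_i,\lambda_iz_i)$ satisfies the hypothesis. Thus, as the capital grows, the player can change from caution to boldness and back any prescribed number of times.

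\section{Computing with kinks}

Longer programs can evaluate quantified formulas. An average of two convex functions has a kink if \emph{either} of them does. On the other hand, when a resource is optimally divided between two convex costs, the result has a kink only if \emph{both} do, since otherwise a small change can be absorbed by the smooth one. These are the classical rules for subgradients of sums and infimal convolutions~\cite{Rock}. We first turn them into logic gates, and then implement all the gates with a single die.

\subsection{Two gates}

A \emph{profile} of width $M$ and slope $v>0$ is a convex function $\psi$ on $\RR$ that is affine with slope $-v$ on $(-\infty,-M]$ and with slope $v$ on $[M,\infty)$. For a shift $0<s\le M$, define
\begin{align}
\OR_s\psi(t)&=\tfrac12\psi(t+s)+\tfrac12\psi(t-s),\\
\AND_s\psi(t)&=\min_{2t_2-t_1=3t}\Bigl(\tfrac13\chi(t_1)+\tfrac23\chi(t_2)\Bigr),
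\qquad\text{where}\quad\chi(t)=\psi(s+t)-st.\label{and}
\end{align}
The second gate is used only when $s<v$. Neither gate increases the uniform distance between two functions.

The function $\chi$ is affine outside $[-2M,2M]$, with slopes $-v-s<0$ and $v-s>0$. The minimizers in~\eqref{and} therefore form a compact segment, and at its endpoints, $|t_1|\le2M$ or $|t_2|\le2M$. So there is a minimizer with
\begin{equation}\label{confine}
|t_1|,\,|t_2|\le3|t|+4M.
\end{equation}
Let $t_*\in[-2M,2M]$ be a point at which $-(v-s)$ is a subgradient of $\chi$. A pair $t_1,t_2$ is optimal if $\chi$ has opposite subgradients at these points. Thus, we may take $t_1=t_*$ when $t\ge2M$, and $t_2=t_*$ when $t\le-2M$; in each case the other argument is at least $2M$. It follows that $\AND_s\psi$ is a profile of width $2M$ and slope $v-s$. Clearly, $\OR_s\psi$ is a profile of width $2M$ and slope $v$.

We reduce from \emph{quantified subset sum}. An instance consists of positive integers $s_1,\dots,s_\ell$, an integer $T$, and quantifiers $Q_1,\dots,Q_\ell$. It asks whether $T\in X_\ell$, where
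\[
X_0=\{0\},\qquad X_i=\bigl\{m\in\mathbb Z:\ Q_i\,e\in\{-1,1\}\ \ m+es_i\in X_{i-1}\bigr\}.
\]
Note that $X_i=-X_i$. This problem is PSPACE-hard, see e.g.~\cite{Travers}. To get our form from a quantified 3-CNF formula, assign the number $10^c$ to the $c$-th clause. Each value of a variable contributes the sum of the numbers of the clauses it satisfies. For each clause, add two innermost existential choices between $0$ and $10^c$, and require the total to be $3\sum_c10^c$. After doubling, a choice between $r$ and $r'$ becomes $r+r'\pm|r-r'|$, and choices with $r=r'$ are absorbed in $T$.

To represent the set $X_i$, we use a profile that has subgradient $m$ at each integer $m$ in a long interval, with a kink there exactly when $m\in X_i$. These properties are expressed by the \emph{gaps}
\[
\Delta_m(t)=\psi(m+t)-\psi(m)-mt.
\]

\begin{Proposition}\label{prop:logic}
Given an instance, let $V\ge2$ be the least power of two exceeding $|T|+\sum_is_i$. One can find in polynomial time a sequence of gates, with shifts at most $V$, that turns $V|t|$ into a profile of slope greater than $|T|$ with the following properties. The gap $\Delta_T$ is nonnegative. If $T\in X_\ell$, then $\Delta_T(t)\ge2^{-\ell}|t|$ for all $t$. If $T\notin X_\ell$, then $\Delta_T(t)=0$ for $|t|\le3^{-\ell}/V$.
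\end{Proposition}

\begin{proof}
Regard $V|t|$ as a profile of width $V$, and let $\tau=1+1/V$. The $\OR$ gates with shifts $\tau/2,\tau,2\tau,\dots,V\tau/4$, followed by one with shift $(V-1)\tau/2$, produce the function
\[
\sum_{l=0}^{V-1}\max\bigl(|t|,\,l\tau\bigr).
\]
Its kinks form a vernier scale, meeting the integers only at $0$. We have $\Delta_0(t)\ge|t|$, and for integers $1\le|m|\le V$, the slope equals $m$ within distance $1/V$ of $m$.

Now, for $i=1,\dots,\ell$, apply $\OR_{s_i}$ if $Q_i=\exists$ and $\AND_{s_i}$ if $Q_i=\forall$. After step $i$, the slope of the profile is at least $V_i=V-s_1-\dots-s_i$, so all the gates are defined. We show by induction that, for integers $|m|\le V_i$, the gap $\Delta_m$ is nonnegative, is at least $2^{-i}|t|$ if $m\in X_i$, and vanishes for $|t|\le3^{-i}/V$ otherwise.

After $\OR_s$, the new gap at $m$ is $\frac12(\Delta_{m+s}+\Delta_{m-s})$, and the claim is immediate. For $\AND_s$, we expand~\eqref{and} around $(t_1,t_2)=(-m,m)$ and find that the new gap is
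\[
\min_{2t_2-t_1=3t}\Bigl(\tfrac13\Delta_{s-m}(t_1)+\tfrac23\Delta_{s+m}(t_2)\Bigr).
\]
By the symmetry of $X_{i-1}$, we have $m\in X_i$ exactly when both $s-m$ and $s+m$ belong to $X_{i-1}$. In that case, use $\frac13|t_1|+\frac23|t_2|\ge|t|$. If $s-m\notin X_{i-1}$, take $(t_1,t_2)=(-3t,0)$. If $s+m\notin X_{i-1}$, take $(t_1,t_2)=(0,3t/2)$.
\end{proof}

\subsection{One die for all gates}

Every face of the die takes part in every instruction, so each step makes many copies of the current function. We follow just one of them. The next wall is placed so close to this copy that the others are never consulted.

Let us say that a function $\ph$ \emph{shows} a profile $\psi$ with radius $R$ if
\begin{equation}\label{shows}
\ph(P+\delta t)=c\,\psi(t)+c't+\const\qquad\text{for }|t|\le R,
\end{equation}
where $P,\delta,c,c'$ are rational, $c,\delta>0$, and $P\ge\delta R$.

\begin{Proposition}\label{prop:die}
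Suppose that $I\ge1$ gates with rational shifts at most $V$ turn $V|t|$ into a profile $\psi_*$, where $V$ is a positive integer. Let $M=4^IV$ and $B=4^{I+2}$. Given these gates and $\eps_1>0$, one can construct in polynomial time a die with $\bar\beta\ge1$ and $\max_j\beta_j\le B$, and a valid program whose last function shows a profile $\hat\psi$ with radius $100M$. The profile $\hat\psi$ has width $M$ and the same slope as $\psi_*$, and $|\hat\psi-\psi_*|\le\eps_1$ everywhere. The numbers $P,\delta,c,c'$ are computed as well.
\end{Proposition}

\begin{proof}
Choose an integer $d_{I+1}\ge\max(100M,\,4IM^3/\eps_1)$, and put $d_i=100B^2d_{i+1}$ for $i=I,\dots,1$. The die has faces $0,2,4$ with probabilities $2q,2q,q$. If the $i$-th gate is $\OR_s$, it also has the two faces $4^{i+1}(1\pm s/d_i)$, each with probability $q$. The number $q$ is fixed by normalization. The additional faces lie between $8$ and $B$, and $\bar\beta\ge8/5$.

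The first instruction is $(1,0)$. By~\eqref{kink}, $\ph_1$ shows $V|t|$ with any desired radius. Suppose that before the $i$-th gate, the current function $\ph$ shows a profile $\psi$ of width $M'=4^{i-1}V$ with radius $B^2d$, where $d=d_i$. We will obtain the next profile, of width $4M'$, with radius $d/100=B^2d_{i+1}$.

For either gate, begin with the instruction $(P-\delta d,\,0)$. Its wall is at least $\delta Bd$, so the resulting function satisfies
\begin{equation}\label{copies}
\ph^+(\delta y)=c\sum_jq_j\,\psi(\beta_jy-d)+(\text{affine in }y)\qquad\text{for }0\le y\le Bd.
\end{equation}

\smallskip\noindent\emph{The gate $\OR_s$.}
Put $y=(d+t)/4^{i+1}$ with $|t|\le d/100$. Each face not belonging to this gate is at most half of $4^{i+1}$ or at least twice it. The corresponding argument of $\psi$ stays outside $[-d/4,d/4]$, so its term is affine in $t$. The two remaining faces make $\ph^+$ show the function
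\[
\tfrac12\psi\bigl(t+s(1+t/d)\bigr)+\tfrac12\psi\bigl(t-s(1+t/d)\bigr).
\]
This function is convex on $\RR$ and coincides with both $\psi$ and $\OR_s\psi$ for $|t|\ge4M'$. Elsewhere, it differs from $\OR_s\psi$ by at most $Vs|t|/d\le4M^3/d\le\eps_1/I$.

\smallskip\noindent\emph{The gate $\AND_s$.}
Apply a second instruction $(\delta d/8,\,g)$, with $g$ to be chosen. Write the variables $z$ and $\rho$ of~\eqref{program} as $\delta\zeta$ and $\delta r$, and change coordinates:
\[
s+t_1=4r-d,\qquad s+t_2=2(r+2\zeta)-d,\qquad \zeta=(d+s+3t)/8.
\]
Then $2t_2-t_1=3t$. Consider the box $|s+t_1|,\,|s+t_2|\le d/10$. In it, $\zeta<0.17d$ and
\[
r\in[0.225d,\,0.275d],\qquad r+2\zeta\in[0.45d,\,0.55d],\qquad
r+\beta_j\zeta\in[0.625d,\,Bd]\quad\text{if }\beta_j\ge4.
\]
In particular, the constraint $r\ge\max(\zeta,d/8)$ is slack. On the first of these intervals, all terms of~\eqref{copies} are affine except that of face $4$. On the second, the exception is face $2$. On the third, all terms are affine. Hence, within the box, the objective of~\eqref{program} equals
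\[
2cq^2\chi(t_1)+4cq^2\chi(t_2)+(\text{affine in }r,\zeta)-g\delta(r+\bar\beta\zeta).
\]
Choose $g$ to cancel the coefficient of $r$ in the last two terms. What remains is $6cq^2$ times the objective of~\eqref{and}, plus an affine function of $t$. For $|t|\le d/100$, the minimizer~\eqref{confine} satisfies $|s+t_1|,\,|s+t_2|\le0.08d$, so it is interior to the box. By convexity, it is also a global minimizer in~\eqref{program}. Thus, the new function shows $\AND_s\psi$ exactly.

We must check that this tilt is allowed. At $t=0$, the objective is strictly decreasing in $r$ for $t_2<-2M$ and strictly increasing for $t_2>2M$, and both ranges meet the box. But its slopes with respect to $\rho$ lie in $[-g,\sigma-g]$, where $\sigma$ is the number in~\eqref{growth} belonging to $\ph^+$. Therefore, $0<g<\sigma$, and the program remains valid.

\smallskip
Since the gates do not increase uniform distances, the total error is at most $\eps_1$. The construction needs only the slopes of the affine terms, which are determined by $c$, $c'$, the die, the shift, and the known slope of $\psi$. Each gate multiplies $\delta$ by a rational of polynomial length and transforms $(c,c')$ by a linear map with coefficients of polynomial length. The new $P$ and the instructions are explicit in these quantities, so all numbers have polynomial length.
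\end{proof}

We can now put the pieces together. One more instruction converts the presence of a kink into a large change in the bet.

\begin{Theorem}\label{thm:hard}
Fix $0<\eps<1/4$. The following promise problem is PSPACE-complete. Given a gamble and a capital $x>0$ in binary, and a number of rounds $n$ in unary, decide whether
\[
\Lambda_n(x)\ge1-\eps\qquad\text{or}\qquad\bigl|\Lambda_n(x)-\tfrac12\bigr|\le\eps.
\]
\end{Theorem}

\begin{proof}
Membership in PSPACE follows from Proposition~\ref{prop:upper}. For hardness, we may assume that $\eps$ is rational. Take an instance of quantified subset sum and the $I$ gates from Proposition~\ref{prop:logic}, with final gap $\Delta_T$. Apply Proposition~\ref{prop:die} with
\[
\eps_1=2^{-\ell}\zeta_*\eps^2/8,\qquad\text{where}\quad\zeta_*=3^{-\ell}/(VB).
\]
We get a function $\ph$ that shows $\hat\psi$ as in~\eqref{shows}. Append the instruction
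\[
w=P+\delta T,\qquad g=(c'+cT)/\delta.
\]
The slope $v$ of $\hat\psi$ exceeds $|T|$. So $g$ lies strictly between the two slopes $(c'\pm cv)/\delta$ of $\ph$, and the program is still valid. Let $N$ be its length.

The tilted function $\tilde\ph$ increases to the right of $P+\delta M$. For $0\le\zeta\le\zeta_*$, we have $\delta\zeta\le w$, so the minimum defining $\ph_N(\delta\zeta)$ is attained at some $\rho=w+\delta t$ with $0\le t\le M-T$. All arguments of $\tilde\ph$ then lie in the shown interval, where $\tilde\ph(w+\delta t)$ is within $c\eps_1$ of $\const+c\Delta_T(t)$. The gap is nondecreasing for $t\ge0$. Consequently,
\[
\Bigl|\ph_N(\delta\zeta)-\const-c\sum_jq_j\Delta_T(\beta_j\zeta)\Bigr|\le c\eps_1
\qquad\text{for }0\le\zeta\le\zeta_*.
\]

Put $z=\delta\zeta_*$ and $\gamma=2^{-\ell}c\zeta_*/z^2$, and divide the objective of~\eqref{output} by $\gamma z^2$. Up to a constant and an error of at most $\eps^2/8$, it becomes
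\[
\bigl(\lambda-\tfrac12\bigr)^2+\frac{2^\ell}{\zeta_*}\sum_jq_j\,\Delta_T\bigl(\beta_j(1-\lambda)\zeta_*\bigr).
\]
If $T\notin X_\ell$, the sum vanishes, and hence, $|\lambda^\circ(z)-\frac12|\le\eps/2$. If $T\in X_\ell$, then since $\bar\beta\ge1$, the expression is at least
\[
\bigl(\lambda-\tfrac12\bigr)^2+(1-\lambda)=\tfrac14+(1-\lambda)^2,
\]
with equality at $\lambda=1$. Hence, $\lambda^\circ(z)\ge1-\eps/2$. Proposition~\ref{prop:simulate}, with accuracy $\eps/2$ and $Z=\max(z,1/z)$, now gives the required gamble, with $n=N+3$ and $x=Lz$.
\end{proof}

It follows that the dependence on accuracy in Proposition~\ref{prop:upper} cannot be made logarithmic for time as it is for space, unless $\mathrm{P}=\mathrm{PSPACE}$. Indeed, take $\eps=0.1$ in the theorem. By~\eqref{strong}, the difference $U(0.8)-U(0.7)$ is at least $2^{-\poly}$ in one case and at most $-2^{-\poly}$ in the other. Polynomially many digits of the values of $f_{n-1}$ would reveal its sign.

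\section{Conclusion}

Let us return to the street vendor. His lottery has only two outcomes, yet after three rounds it already reverses the expected relation between wealth and caution. With a longer table of prizes and five rounds, he could make your optimal fraction swing between about a half and about everything as often as he likes. With more rounds, he could make your first bet depend on the truth of any quantified Boolean formula. All of this is caused by the money you cannot touch. If it were absent, or available for betting, Kelly's rule would solve every one of these games.

The lower bound concerns the optimal bet and the high-precision value. A nearly optimal expected utility is easy to compute by Proposition~\ref{prop:upper}, and in our hard instances, a wrong first bet costs exponentially little. The capital in play and some probabilities are also exponentially small, and the number of outcomes grows with the formula. In particular, there is no conflict with the WKB analysis of~\cite{SKSA}, where the gamble is fixed and $n$ tends to infinity. What we rule out, assuming $\mathrm{P}\ne\mathrm{PSPACE}$, is any polynomial-time refinement whose error in the betting fraction is bounded by a constant below $1/4$ for all gambles.

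An error of $1/2$ is achieved by always betting half, and we do not know whether any smaller constant is attainable in polynomial time. We also leave open the complexity of the problem when the number of outcomes is bounded, even for a single biased coin.

\begin{thebibliography}{99}

\bibitem{Kelly} J.~L.~Kelly, Jr., \emph{A new interpretation of information rate}, Bell System Tech.\ J.\ \textbf{35} (1956) 917--926.

\bibitem{SKSA} S.~Shalunov, A.~Kitaev, Y.~Shalunov and A.~Akopyan, \emph{Calculated boldness: Optimizing financial decisions with illiquid assets}, arXiv:2012.13830 (2020).

\bibitem{RW} S.~Roy and R.~Wagenvoort, \emph{Risk preference and indirect utility in portfolio-choice problems}, J.\ Economics \textbf{63} (1996) 139--150.

\bibitem{CHK} C.~D.~Carroll, M.~B.~Holm and M.~S.~Kimball, \emph{Liquidity constraints and precautionary saving}, J.\ Econ.\ Theory \textbf{195} (2021) 105276.

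\bibitem{HKMOS} N.~Halman, D.~Klabjan, M.~Mostagir, J.~Orlin and D.~Simchi-Levi, \emph{A fully polynomial-time approximation scheme for single-item stochastic inventory control with discrete demand}, Math.\ Oper.\ Res.\ \textbf{34} (2009) 674--685.

\bibitem{Pap} C.~H.~Papadimitriou, \emph{Games against nature}, J.\ Comput.\ System Sci.\ \textbf{31} (1985) 288--301.

\bibitem{DS} M.~Dyer and L.~Stougie, \emph{Computational complexity of stochastic programming problems}, Math.\ Program.\ \textbf{106} (2006) 423--432.

\bibitem{HKLOS} N.~Halman, D.~Klabjan, C.-L.~Li, J.~Orlin and D.~Simchi-Levi, \emph{Fully polynomial time approximation schemes for stochastic dynamic programs}, SIAM J.\ Discrete Math.\ \textbf{28} (2014) 1725--1796.

\bibitem{HN} N.~Halman and G.~Nannicini, \emph{Toward breaking the curse of dimensionality: An FPTAS for stochastic dynamic programs with multidimensional actions and scalar states}, SIAM J.\ Optim.\ \textbf{29} (2019) 1131--1163.

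\bibitem{Rock} R.~T.~Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.

\bibitem{Travers} S.~Travers, \emph{The complexity of membership problems for circuits over sets of integers}, Theoret.\ Comput.\ Sci.\ \textbf{369} (2006) 211--229.

\end{thebibliography}

\end{document}
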